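\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prob}{Question}
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathfrak M}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\title[Square functions of multiplicative systems]{Square function inequalities for bounded multiplicative systems and their symmetric chaos sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the $L^p$ norm of the sum of a real multiplicative system bounded by one with that of its square function, up to an additive constant. The upper Burkholder inequality holds for every $p>0$. The lower one holds if and only if $p\in[2,4]\cup[6,8]\cup[10,12]\cup\cdots$. The asymptotically best constants are the extreme positive zeros of a Kummer function. We also characterize the exponents for which the lower inequality holds for the elementary symmetric chaos of order $d$; in $L^2$ it holds exactly when $d\le2$. These results follow from a formula for the asymptotically best constant in a general even homogeneous moment inequality. The upper inequality for the maximal partial sum fails for every $p$.
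\end{abstract}

\maketitle

\section{Introduction}

Bounded real random variables $\phi_1,\ldots,\phi_n$ form a \emph{multiplicative system} if the product $\phi_A=\prod_{k\in A}\phi_k$ has mean zero for each nonempty $A\subset\{1,\ldots,n\}$. The notion is due to Alexits \cite{Alex}. It covers bounded martingale differences and sufficiently lacunary trigonometric systems, but it involves neither a filtration nor an ordering. We write $\M$ for the class of finite multiplicative systems with $|\phi_k|\le1$. For an arbitrary system with $|\phi_k|\le1$, the number
\[
\mu(\phi)=\sum_{A\ne\varnothing}|\E\phi_A|
\]
is its multiplicative error in the sense of \cite{Kar1}. Karagulyan proved that the Rademacher functions $r_k$ are extremal in the following sense.

\begin{OldTheorem}[\cite{Kar2}]\label{TA}
If $|\phi_k|\le1$ and $G\ge0$ is convex in each variable, then
\[
\E\,G(\phi_1,\ldots,\phi_n)\le(1+\mu(\phi))\,\E\,G(r_1,\ldots,r_n).
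\]
\end{OldTheorem}

Thus the chaos sums of a system in $\M$, and their maximal functions, are dominated by the corresponding Rademacher ones. For linear sums see also \cite{JaKw,Kar1}. Such bounds are one-sided, and they do not improve when most of the $\phi_k$ are small at each point. For martingales, a two-sided estimate is provided by the square function. We ask whether the square function plays the same role in $\M$. Put
\[
S=\sum_k\phi_k,\qquad S_d=\sum_{\#A=d}\phi_A,\qquad \sigma=\Big(\sum_k\phi_k^2\Big)^{1/2}.
\]
Coefficients of the form $\prod_{k\in A}a_k$ with $|a_k|\le1$ are included, since $\{a_k\phi_k\}\in\M$ whenever $\{\phi_k\}\in\M$.

For martingale differences, Burkholder \cite{Bur} proved that $\|S\|_p$ and $\|\sigma\|_p$ are comparable for all $1<p<\infty$. Carlen and Kr\'ee \cite{CaKr} obtained the corresponding estimates for iterated stochastic integrals, the continuous analogues of $S_d$. The best Brownian constants involve Kummer's function
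\begin{equation}\label{kummer}
M_q(x)={}_1F_1\Big(-\frac q2;\frac12;\frac{x^2}2\Big)=\sum_{j\ge0}\frac{(-q/2)_j\,2^j}{(2j)!}\,x^{2j},\qquad q>0,
\end{equation}
where $(a)_j=a(a+1)\cdots(a+j-1)$. It solves $M''-xM'+qM=0$ and has exactly $\lceil q/2\rceil$ positive zeros, all simple \cite[\S13.9(i)]{DLMF}. Let $\alpha_q$ be the smallest of them and $\beta_q$ the largest.

\begin{OldTheorem}[Davis \cite{Dav}]\label{TB}
Let $W$ be a Brownian motion and $T$ a bounded stopping time. Then $\|W_T\|_p\le\alpha_p\|T^{1/2}\|_p$ for $0<p\le2$, and
\[
\alpha_p\|T^{1/2}\|_p\le\|W_T\|_p\le z_p\|T^{1/2}\|_p\qquad\text{for }p\ge2,
\]
where $z_p$ is the largest zero of the parabolic cylinder function of order $p$. These constants are best possible.
\end{OldTheorem}

Without a filtration, the closest result known to us concerns even exponents. It was found by Gressman, Pierce, Roos and Yung, who call its hypothesis type IV superorthogonality.

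\begin{OldTheorem}[\cite{GPRY}]\label{TC}
If $p$ is an even integer and $\E\phi_A=0$ whenever $\#A=p$, then $\|S\|_p\le C_p\|\sigma\|_p$.
\end{OldTheorem}

Zhang \cite{Zha} proved a converse under an additional hypothesis, and Pang \cite{Pan} studied the growth of $C_p$. Since $\M$ is not a linear class, one cannot interpolate between even exponents. We show that for the lower inequality the conclusion of such an interpolation would be false: it holds exactly on the set
\[
\PP=[2,4]\cup[6,8]\cup[10,12]\cup\cdots.
\]

To state the main theorem, define a cone $\HH_q$ of multiples of $M_q$ by
\[
\HH_q=\begin{cases}\{cM_q:\ c\in\R\},& q=2m,\\ \{cM_q:\ (-1)^mc\ge0\},& 2m-2<q<2m,\end{cases}\qquad m=1,2,\ldots.
\]
Let $\mathcal F_q$ be the set of continuous functions $F(s,v)$ on $\R\times[0,\infty)$ that are even in $s$ and positively homogeneous of degree $q$. For $F\in\mathcal F_q$ put
\[
\gamma(F)=\inf_{H\in\HH_q}\ \sup_{x\in\R}\ \big(F(x,1)-H(x)\big).
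\]

\begin{theorem}\label{T1}
Let $q>0$ and $F\in\mathcal F_q$. Then $\gamma(F)$ is finite, and the following hold.

{\rm(a)} For every $\eps>0$ there is $C=C(F,\eps)$ such that every finite system with $|\phi_k|\le1$ satisfies
\[
\E F(S,\sigma)\le(\gamma(F)+\eps)\,\E\sigma^q+C(1+\mu(\phi)).
\]

{\rm(b)} There is a sequence of exchangeable $\{-1,0,1\}$-valued multiplicative systems along which $\E\sigma^q\to\infty$ and $\E F(S,\sigma)/\E\sigma^q\to\gamma(F)$.
\end{theorem}

For linear sums the constant $\gamma$ can be computed.

\begin{corollary}\label{C1}
Let $\eps>0$ and $\phi\in\M$. Then
\begin{align}
\|S\|_p&\le(\beta_p+\eps)\|\sigma\|_p+C_{p,\eps},\qquad 0<p<\infty,\label{up}\\
\|S\|_p&\ge(\alpha_p-\eps)\|\sigma\|_p-C_{p,\eps},\qquad p\in\PP.\label{low}
\end{align}
The number $\beta_p$ cannot be decreased and $\alpha_p$ cannot be increased. If $p>0$ and $p\notin\PP$, there is a sequence in $\M$ along which $\|S\|_p$ is bounded and $\|\sigma\|_p\to\infty$.
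\end{corollary}

\begin{remark}
The constant in \eqref{low} is that of Theorem \ref{TB}. So is the constant in \eqref{up} when $p\le2$ or $p$ is even. In contrast with the Brownian case, $\beta_p\to\infty$ as $p$ decreases to an even integer $2k\ge2$. Indeed, fix $x>\beta_{2k}$. For $p$ slightly larger than $2k$, the function $(-1)^kM_p$ is positive at $x$ by continuity, and it tends to $-\infty$ at infinity by \eqref{kummer}. Hence $\beta_p>x$.
\end{remark}

We normalize the Hermite polynomials by $e^{xt-t^2/2}=\sum_dh_d(x)t^d$, and write $h_d(s,v)$ for the homogeneous polynomial $v^dh_d(s/v)$.

\begin{corollary}\label{C2}
Let $d\ge1$, $p>0$ and $F(s,v)=|h_d(s,v)|^p$. For $\eps>0$ and $\phi\in\M$,
\[
(-\gamma(-F)-\eps)\,\E\sigma^{dp}-C\le\E|S_d|^p\le(\gamma(F)+\eps)\,\E\sigma^{dp}+C,
\]
where $C=C(d,p,\eps)$, and the numbers $-\gamma(-F)$ and $\gamma(F)$ are best possible. The inequality
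\begin{equation}\label{conv}
\|\sigma^d\|_p\le C_{d,p}\,(\|S_d\|_p+1)
\end{equation}
holds on $\M$ if and only if some function in $\HH_{dp}$ is positive at all zeros of $h_d$.
\end{corollary}

\begin{corollary}\label{C3}
{\rm(i)} If $0<p<2$, then \eqref{conv} fails for every $d$.

{\rm(ii)} If $p=2$, then \eqref{conv} holds if and only if $d\le2$.

{\rm(iii)} For every $d$ there are arbitrarily long intervals of exponents $p$ on which \eqref{conv} holds if and only if $dp\in\PP$.
\end{corollary}

\begin{remark}\label{R2}
For $|\phi_k|\le 1$ we have $0\le\sigma^{2d}-d!\sum_{\#A=d}\phi_A^2\le\binom d2\sigma^{2d-2}$. So $\sigma^d/\sqrt{d!}$ is, to leading order, the square function of the sum $S_d$. Two restrictions above cannot simply be dropped. If $p$ is not an even integer, no comparison of $\|S\|_p$ and $\|\sigma\|_p$ holds on $\M$ without the additive constant. Also, chaos sums with arbitrary coefficients are not controlled by their square functions, even for martingale differences. Examples are given in Section \ref{S4}.
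\end{remark}

Unlike Theorem \ref{TA} and Burkholder's inequality, the bound \eqref{up} has no maximal version for any $p$.

\begin{theorem}\label{T2}
For every $n$ there is a system $\{\phi_1,\ldots,\phi_n\}\in\M$ such that, at every point,
\[
\sigma=1\qquad\text{and}\qquad\max_{l\le n}\Big|\sum_{k\le l}\phi_k\Big|\ge\frac{\log n}{2\pi}.
\]
\end{theorem}

The proof of Theorem \ref{T1}(a) starts from the identity $\E\prod_k(1+t\phi_k)=1$, a standard tool for multiplicative systems (see \cite{Azu}). We integrate it against a power of $t$, as Shepp \cite{She} and Novikov \cite{Nov} did with the exponential martingale. The main work is the construction in part (b). It uses a variant of Bernstein's classical theorem that a polynomial positive on $[-1,1]$ is a positive combination of the polynomials $(1+t)^a(1-t)^b$. Symmetrization and the moment problem were used in a related way for $k$-wise independent variables in \cite{BGP}.

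\section{Proof of Theorem \ref{T1}}

Throughout this section $q>0$ is fixed and $m=\lceil q/2\rceil$, so that $2m-2<q\le2m$. The \emph{even case} is $q=2m$. For an entire function $g(t)=\sum g_jt^j$ put
\[
\Delta g(t)=\sum_{j\ge m}g_{2j}t^{2j}=\frac{g(t)+g(-t)}2-\sum_{j<m}g_{2j}t^{2j}.
\]
This operation commutes with dilations. Put also $w(t)=\min(t^{2m},t^{2m-2})$ for $t>0$. Then $w(t)\le t^q$, and in the non-even case $w(t)t^{-q-1}$ is integrable on $(0,\infty)$.

In the even case set $H_q=h_q$, which is a multiple of $M_q$. In the non-even case set
\begin{equation}\label{Hq}
H_q(x)=\int_0^\infty\Delta\big(e^{xt-t^2/2}\big)\,\frac{dt}{t^{q+1}}=2^{-q/2-1}\,\Gamma(-q/2)\,M_q(x).
\end{equation}
To verify the second equality, expand $\cosh xt$ in powers of $x$ and use
\[
\int_0^\infty\Delta\big(t^{2j}e^{-t^2/2}\big)\,\frac{dt}{t^{q+1}}=2^{j-q/2-1}\,\Gamma(j-q/2).
\]
For $j<m$ this is the Cauchy--Saalsch\"utz formula. For $j\ge m$ it is Euler's integral, and these terms are nonnegative, so termwise integration is justified.

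Thus $\HH_q=\{cH_q\}$, with $c\in\R$ in the even case and $c\ge0$ otherwise. The Taylor coefficients of $H_q$ of order at least $2m$ are nonnegative, and the coefficient of $x^{2m}$ is positive. Therefore $\gamma(F)<\infty$. Evaluating at a zero of $M_q$ gives $\gamma(F)>-\infty$.

We regard $S,S_d,\sigma$ as functions of a vector $y\in[-1,1]^n$, with $S_0=1$, and write
\[
N=|S|+\sigma,\qquad R_y(t)=\prod_k(1+ty_k)=\sum_{d\ge0}S_dt^d.
\]
All constants are independent of $n$.

\begin{lemma}\label{L1}
For $y\in[-1,1]^n$ and complex $z$ we have
\begin{align}
&|R_y(z)|\le\exp\big(|zS|+|z|^2\sigma^2/2\big),\label{R1}\\
&R_y(z)=\exp\big(zS-z^2\sigma^2/2+\theta|z|^3\sigma^2\big),\quad|\theta|\le1,\quad\text{if }|z|\le1/2,\label{RR2}\\
&|S_d|\le eN^d,\qquad|S_d-h_d(S,\sigma)|\le C_d(1+N)^{d-1}.\label{R3}
\end{align}
\end{lemma}

\begin{proof}
The first two lines follow from $|1+\zeta|^2\le\exp(2\operatorname{Re}\zeta+|\zeta|^2)$ and from $|\log(1+\zeta)-\zeta+\zeta^2/2|\le|\zeta|^3$ for $|\zeta|\le1/2$. Cauchy's estimate on the circle $|z|=1/N$ then gives the first bound in \eqref{R3}, and the second one when $N\ge2$. For $N<2$ both $S_d$ and $h_d(S,\sigma)$ are bounded.
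\end{proof}

Define $U=S_q$ in the even case, and otherwise
\[
U(y)=\int_0^1\Delta R_y(t)\,\frac{dt}{t^{q+1}}=\sum_{j\ge m}\frac{S_{2j}}{2j-q}.
\]
In both cases
\begin{equation}\label{EU}
|\E U(\phi)|\le C_q\,\mu(\phi).
\end{equation}

\begin{lemma}\label{L2}
Let $F\in\mathcal F_q$ and $cH_q\in\HH_q$ satisfy $F(x,1)\le cH_q(x)$ on $\R$. Then for every $\eps>0$ there is $C$ such that
\[
F(S,\sigma)\le cU+\eps N^q+C\qquad\text{on every cube }[-1,1]^n.
\]
\end{lemma}

\begin{proof}
In the even case $F(s,v)\le ch_q(s,v)$, and \eqref{R3} applies. The case $c=0$ is trivial. Suppose that $q$ is not even, $c>0$, and the assertion fails.

By \eqref{R1} and Cauchy's estimate on $|z|=2$, the function $U$ is bounded when $N$ is bounded. Hence there are vectors $y_i$ with $N_i=N(y_i)\to\infty$ at which $F(S,\sigma)>cU+\eps N_i^q$. We may assume that $(S,\sigma)/N_i\to(s,v)$, where $|s|+v=1$. By \eqref{RR2}, the functions $g_i(\tau)=R_{y_i}(\tau/N_i)$ converge to $g(\tau)=e^{s\tau-v^2\tau^2/2}$ uniformly on every complex disc.

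We have $\Delta g_i\ge-Cw$ on $(0,N_i]$. For $\tau\le1$ this follows from Cauchy's estimate. For $1\le\tau\le N_i$ it holds because $g_i(\pm\tau)\ge0$ and the Taylor coefficients of $g_i$ are bounded. By Fatou's lemma,
\[
\liminf_i\frac{U(y_i)}{N_i^q}=\liminf_i\int_0^{N_i}\Delta g_i(\tau)\,\frac{d\tau}{\tau^{q+1}}\ge\int_0^\infty\Delta g(\tau)\,\frac{d\tau}{\tau^{q+1}}=:I.
\]
Thus $F(s,v)\ge cI+\eps$. But $I=v^qH_q(s/v)$ if $v>0$, and $I=+\infty$ if $v=0$. Both cases are contradictory.
\end{proof}

We turn to the construction. By a \emph{weight} we mean a nonnegative measure $\omega$, invariant under $y\mapsto-y$, and carried by finitely many vectors with entries $\pm1$. The vectors may have different lengths. The generating polynomial
\[
G_\omega(t)=\int R_y(t)\,d\omega(y)
\]
of a weight is even.

Suppose that $G_\omega\equiv1$. Then $\omega$ is a probability measure and $\int S_d\,d\omega=0$ for all $d\ge1$. Choose $y$ according to $\omega$, add zeros to reach a common length $n$, and permute the coordinates uniformly at random. This does not change $S_d$ or $\sigma$. The resulting system is exchangeable, and $\E\phi_A=\binom nd^{-1}\E S_d=0$ when $\#A=d\ge1$. So it is multiplicative. The next lemma completes a given weight, at a bounded cost, to one with a constant generating polynomial.

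\begin{lemma}\label{L3}
For every $K\ge1$ there are constants $B,C>0$, depending only on $q$ and $K$, with the following property. Let $\omega$ be a weight such that
\begin{align}
&\int(1+N)^{2m-2}\,d\omega\le K,\label{w1}\\
&\Delta G_\omega(t)\le Kt^{2m},\qquad0\le t\le1.\label{w2}
\end{align}
In the even case assume that \eqref{w2} holds for $|\Delta G_\omega|$. Then there is a weight $\omega'$ with
\[
G_{\omega+\omega'}\equiv B,\qquad\int N^q\,d\omega'\le C.
\]
\end{lemma}

\begin{proof}
On the cube $\{-1,1\}^n$ with the uniform expectation $\E_n$, put
\[
k_j=\binom nj^{-1}S_j,\qquad u=k_1=\frac Sn,\qquad\rho=\frac Nn=|u|+n^{-1/2}\le2.
\]
Then $|k_j|\le1$, and orthogonality of the Walsh functions gives
\begin{equation}\label{kj}
\E_n\big[k_j(y)R_y(t)\big]=t^j,\qquad0\le j\le n.
\end{equation}
By \eqref{R3}, $|k_j|\le C_j\rho^j$. The identity $S\,S_j=(j+1)S_{j+1}+(n-j+1)S_{j-1}$ can be written as $k_{j+1}-uk_j=\frac jn(k_{j+1}-k_{j-1})$. Induction on $j$ now yields
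\begin{equation}\label{ku}
|k_j-u^j|\le C_jn^{-1}\rho^{j-2},\qquad2\le j\le n.
\end{equation}

Consider the even polynomial
\[
\Psi(t)=(K+1)t^{2m}-\Delta G_\omega(t)=\sum_{j\ge2m}\psi_jt^j.
\]
It satisfies $\Psi(t)\ge t^{2m}$ on $[-1,1]$. Let $\psi=\psi_{2m}\ge1$, and for $n\ge\deg\Psi$ let $f=\sum\psi_jk_j$. By \eqref{ku},
\[
|f-\Psi(u)|\le C_m\psi\,n^{-1}\rho^{2m-2}+C_\Psi n^{-1}\rho^{2m}.
\]
Apply Young's inequality to the first term, and use $\rho^{2m}\le4^m(u^{2m}+n^{-m})$. For all sufficiently large $n$ we obtain
\[
|f-\Psi(u)|\le u^{2m}+An^{-m},
\]
where $A$ depends only on $m$ and on an upper bound for $\psi$. Consequently
\[
0\le f+An^{-m}\le(C_m\psi+A)\rho^{2m}+C_\Psi\rho^{2m+2}.
\]

Let $\omega_1$ be the weight with density $f+An^{-m}$ with respect to the uniform probability on $\{-1,1\}^n$. By \eqref{kj}, $G_{\omega_1}=\Psi+An^{-m}$. Khintchine's inequality gives $\E_n\rho^a\le C_an^{-a/2}$ for $a>0$, so
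\[
\int N^q\,d\omega_1\le C_q(\psi+A)\,n^{q/2-m}+C_{q,\Psi}\,n^{q/2-m-1}.
\]
In the non-even case the right side tends to zero. In the even case $\psi\le2K+1$. In either case we can fix $n$ so large that $\int N^qd\omega_1\le C(q,K)$ and $An^{-m}\le1$.

The polynomial
\[
Q=G_{\omega+\omega_1}=(G_\omega-\Delta G_\omega)+(K+1)t^{2m}+An^{-m}
\]
is even and has degree $2m$. By \eqref{R3} and \eqref{w1}, its coefficients satisfy $\sum|Q_j|\le B:=emK+K+2$. On the cube $\{-1,1\}^{2m}$, let $\omega_2$ have density $B-\sum Q_jk_j$, which lies in $[0,2B]$. Then $G_{\omega_2}=B-Q$ and $\int N^qd\omega_2\le2B(4m)^q$. Take $\omega'=\omega_1+\omega_2$.
\end{proof}

For a finitely supported probability measure $\nu$ on $\R$ put
\[
g_\nu(\tau)=e^{-\tau^2/2}\int\cosh(x\tau)\,d\nu(x).
\]
Let $Z$ be a standard normal variable. Let $\nu_l$ be the Gauss quadrature measure, that is, the probability measure on the zeros of $h_l$ that has the same moments as $Z$ up to order $2l-1$ \cite[\S3.4]{Sze}. Then
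\begin{equation}\label{gauss}
g_{\nu_l}(\tau)=1+O(\tau^{2l})\ \ (\tau\to0),\qquad g_{\nu_l}(\tau)\le1-\frac{l!}{(2l)!}\,\tau^{2l}e^{-\tau^2/2}\ \ (\tau\in\R).
\end{equation}
The first relation follows from the equality of moments. For the second, interpolate $\cosh x\tau$ and its $x$-derivative at the nodes by a polynomial of degree less than $2l$. The remainder is at least $\tau^{2l}(l!\,h_l(x))^2/(2l)!$, and $\E(l!\,h_l(Z))^2=l!$.

Call a finitely supported probability measure $\nu$ \emph{admissible} if $\int H_q\,d\nu=0$ in the even case, and $\int H_q\,d\nu<0$ in the non-even case. Such measures exist because $H_q$ changes sign.

\begin{lemma}\label{L4}
Let $\nu$ be admissible. For all large $L$ there are weights $\omega_L$ that satisfy the hypotheses of Lemma \ref{L3} with $K$ independent of $L$, and such that for every $F\in\mathcal F_q$,
\begin{equation}\label{logL}
\int F(S,\sigma)\,d\omega_L=\Big(\int F(x,1)\,d\nu+o(1)\Big)\log L,\qquad L\to\infty.
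\end{equation}
\end{lemma}

\begin{proof}
For $\lambda\ge2$ and $x\in\R$, let $y(x,\lambda)$ be a vector with $b=\lfloor\lambda^2/2\rfloor$ entries $-1$ and $b+\lfloor|x|\lambda\rfloor$ entries $+1$. For this vector
\[
S=|x|\lambda+O(1),\qquad\sigma^2=\lambda^2+O(\lambda),\qquad R_y(t)=(1-t^2)^b(1+t)^{\lfloor|x|\lambda\rfloor}.
\]
Let $\omega(\nu,\lambda)$ be the law of $\pm y(x,\lambda)$, where $x$ has law $\nu$ and the sign is independent and uniform. Put $g_{\nu,\lambda}(\tau)=G_{\omega(\nu,\lambda)}(\tau/\lambda)$.

By Lemma \ref{L1}, $g_{\nu,\lambda}=g_\nu+O(1/\lambda)$ uniformly on every complex disc. Since $b\ge\lambda^2/4$, we also have $0\le g_{\nu,\lambda}(\tau)\le e^{C\tau-\tau^2/4}$ for $0\le\tau\le\lambda$. So the Taylor coefficients converge, and $\sup_{[0,\lambda]}|g_{\nu,\lambda}-g_\nu|\to0$. Using these facts for $\tau\ge1$ and Cauchy's estimate for $\tau\le1$, we get
\begin{equation}\label{approx}
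|\Delta g_{\nu,\lambda}|\le Cw,\qquad|\Delta g_{\nu,\lambda}-\Delta g_\nu|\le\delta(\lambda)\,w\qquad\text{on }(0,\lambda],
\end{equation}
where $\delta(\lambda)\to0$ as $\lambda\to\infty$. So far admissibility has not been used.

Now superpose the scales:
\[
\omega_L^0=\int_2^L\omega(\nu,\lambda)\,\frac{d\lambda}{\lambda^{q+1}}.
\]
This measure has finite support. It satisfies \eqref{w1} uniformly in $L$, because $N\le C\lambda$ on the support of $\omega(\nu,\lambda)$ and $2m-2<q$. It satisfies \eqref{logL} by the continuity and homogeneity of $F$. For $0<t\le1$,
\begin{equation}\label{DL}
\begin{aligned}
D_L(t):=\Delta G_{\omega^0_L}(t)&=\int_2^L\Delta g_{\nu,\lambda}(\lambda t)\,\frac{d\lambda}{\lambda^{q+1}}\\
&=t^q\int_{2t}^{Lt}\Delta g_{\nu,\tau/t}(\tau)\,\frac{d\tau}{\tau^{q+1}}.
\end{aligned}
\end{equation}

\emph{The even case.} The coefficient of $\tau^q$ in $g_\nu$ is $\int h_q\,d\nu=0$. The corresponding coefficient of $g_{\nu,\lambda}$ is therefore $O(1/\lambda)$, and
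\[
|\Delta g_{\nu,\lambda}(\tau)|\le C\lambda^{-1}\tau^q+C\min(\tau^{q+2},\tau^{q-2}),\qquad0<\tau\le\lambda.
\]
By \eqref{DL}, $|D_L(t)|\le Ct^q$ uniformly in $L$. We take $\omega_L=\omega_L^0$.

\emph{The non-even case.} By \eqref{approx} and \eqref{DL},
\begin{equation}\label{D1}
|D_L(t)|\le C_0\min\big(t^q,\ L^{-q}(Lt)^{2m}\big).
\end{equation}
By dominated convergence and \eqref{Hq}, $t^{-q}D_L(t)\to\int H_q\,d\nu<0$ as $t\to0$ and $Lt\to\infty$. Hence there are $a_1>0$, $t_0\in(0,1)$ and $T\ge1$, independent of $L$, such that
\begin{equation}\label{D2}
D_L(t)\le-a_1t^q,\qquad T/L\le t\le t_0.
\end{equation}

One more term will take care of the range $t\le T/L$. By \eqref{gauss}, $\Delta g_{\nu_m}=g_{\nu_m}-1$. Apply \eqref{gauss} and \eqref{approx} to $\nu_m$. There is $a_2>0$ such that, for all large $L$,
\[
\Delta g_{\nu_m,L}(\tau)\le-a_2\tau^{2m}\ \ (0<\tau\le T),\qquad\Delta g_{\nu_m,L}(\tau)\le\delta(L)\tau^q\ \ (0<\tau\le L).
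\]
Put $J=C_0/a_2$ and $\omega_L=\omega_L^0+JL^{-q}\omega(\nu_m,L)$. The new term contributes $O(1)$ to the integrals in \eqref{w1} and \eqref{logL}. Moreover,
\[
\Delta G_{\omega_L}(t)=D_L(t)+JL^{-q}\Delta g_{\nu_m,L}(Lt).
\]
For $t\le T/L$ this is nonpositive by \eqref{D1} and the choice of $J$. For $T/L\le t\le t_0$ it is nonpositive by \eqref{D2}, as soon as $J\delta(L)\le a_1$. For $t_0\le t\le1$ it is at most $(C_0+a_1)t_0^{q-2m}t^{2m}$. This proves \eqref{w2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(a) By the definition of $\gamma(F)$, Lemma \ref{L2} applies to the function $F(s,v)-(\gamma(F)+\eps)v^q$. Taking expectations and using \eqref{EU}, we get
\begin{equation}\label{pre}
\E F(S,\sigma)\le(\gamma(F)+\eps)\E\sigma^q+\eps\E N^q+C(1+\mu(\phi)).
\end{equation}
The choice $F=(|s|+v)^q$, $\eps=1/2$ gives
\begin{equation}\label{EN}
\E N^q\le C_q\big(\E\sigma^q+1+\mu(\phi)\big).
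\end{equation}
Substituting this in \eqref{pre} proves (a), since $\eps$ is arbitrary.

(b) Let $\nu$ be admissible. Complete the weights $\omega_L$ of Lemma \ref{L4} by Lemma \ref{L3}, and divide by $B$. We obtain exchangeable $\{-1,0,1\}$-valued multiplicative systems with
\[
\E\sigma^q=(1+o(1))\frac{\log L}B,\qquad\E F(S,\sigma)=\Big(\int F(x,1)\,d\nu+o(1)\Big)\frac{\log L}B.
\]
Let $\gamma'$ be the supremum of $\int F(x,1)\,d\nu$ over admissible $\nu$. By a diagonal argument it suffices to show that $\gamma'=\gamma(F)$. We have $\gamma'\le\gamma(F)$, because $\int H\,d\nu\le0$ for $H\in\HH_q$ and admissible $\nu$.

For the reverse inequality, let $\mathcal D$ be the set of points $(a,b)$ with $b>\gamma'$ and with $a=0$ in the even case, $a<0$ in the non-even case. It is convex and does not meet the convex hull of the curve $x\mapsto(H_q(x),F(x,1))$. By separation in the plane there is $(c,c')\ne(0,0)$ such that
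\[
c'F(x,1)-cH_q(x)\le\inf_{(a,b)\in\mathcal D}(c'b-ca),\qquad x\in\R.
\]
The infimum must be finite. Hence $c'\ge0$, $cH_q\in\HH_q$, and the infimum equals $c'\gamma'$. Since $H_q$ changes sign, $c'\neq0$. Dividing by $c'$ gives $\gamma(F)\le\gamma'$.
\end{proof}

\section{Linear sums and chaos sums}

We need two inequalities for Kummer's function. They must hold on the whole half-line, across all its oscillations.

\begin{lemma}\label{L5}
For every $p>0$ there is $c>0$ such that $x^p-\beta_p^p\le cH_p(x)$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Write $H=H_p$ and $\beta=\beta_p$. Then $H>0$ on $(\beta,\infty)$ and $H'(\beta)>0$. Put $c=p\beta^{p-1}/H'(\beta)$. The claim says that $H$, as a function of $x^p$, lies above its tangent at $x=\beta$. If $p\le2$, all nonconstant Taylor coefficients of the even function $H$ are nonnegative. Then $H$ is convex in $x^p$, and we are done.

Let $p>2$. Then $H',H'',H'''$ are positive near $+\infty$, and $H^{(j)}$ solves
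\[
f''-xf'+af=0\qquad\text{with }a=p-j.
\]
Suppose that a solution with $a>0$ is positive on $(x_0,\infty)$ and has $f'>0$ near $+\infty$. Then $f'>0$ on all of $(x_0,\infty)$. Otherwise, at the last zero of $f'$ we would have $f''=-af<0$, which is impossible.

Let $\xi\ge0$ be the largest zero of $H'$. Applied to $H$, the observation gives $\xi<\beta$. Applied to $H'$ and then to $H''$, it gives $H'''>0$ on $(\xi,\infty)$. Since
\[
(x^{1-p}H')'=x^{-p}\big(xH''-(p-1)H'\big)=x^{-p}H''',
\]
the function $H$ is convex in $x^p$ for $x\ge\xi$. This proves the claim for such $x$.

Finally, $(pH^2+H'^2)'=2xH'^2\ge0$. So for $0\le x\le\xi$ we have $|H(x)|\le|H(\xi)|=-H(\xi)$, and therefore
\[
x^p-\beta^p\le\xi^p-\beta^p\le cH(\xi)\le cH(x).\qedhere
\]
\end{proof}

\begin{lemma}\label{L6}
For every $p\in\PP$ there is $c>0$ such that $\alpha_p^p-x^p\le cM_p(x)$ for all $x\ge0$.
\end{lemma}

\begin{proof}
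Write $M=M_p$ and $\alpha=\alpha_p$, and put $c=-p\alpha^{p-1}/M'(\alpha)>0$. These depend continuously on $p$. We may therefore assume that $2m-2<p<2m$ with $m$ even. Introduce the variable $z=x^{-2}$, and put
\[
\kappa(z)=-x^{1-p}M'(x),\qquad z_0=\alpha^{-2}.
\]
The function $cM(x)+x^p-\alpha^p$ vanishes at $\alpha$, and its derivative is $cx^{p-1}(\kappa(z_0)-\kappa(z))$. So it suffices to prove that
\begin{equation}\label{kap}
\kappa(z)\ge\kappa(z_0)\ \text{ for }z\ge z_0,\qquad\kappa(z)\le\kappa(z_0)\ \text{ for }0<z\le z_0.
\end{equation}

Termwise differentiation of \eqref{kummer} gives
\[
\kappa^{(m-1)}(z)=(-1)^m\sum_{j\ge1}\frac{(-p/2)_{j+m-1}\,2^j}{(2j-1)!}\,z^{p/2-j-m+1}>0.
\]
As $M$ has $m$ positive zeros, Rolle's theorem shows that $\kappa$ has exactly $m-1$ zeros $z_1>\cdots>z_{m-1}>0$. Write
\[
\kappa(z)=\Pi(z)\,\ell(z),\qquad\Pi(z)=\prod_{j=1}^{m-2}(z-z_j).
\]
Here $\ell(z)$ is the divided difference $\kappa[z_1,\ldots,z_{m-2},z]$. It is strictly increasing because $\kappa^{(m-1)}>0$, and it vanishes at $z_{m-1}$.

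We claim that $z_0\ge4z_1$. Define a continuous angle $\vartheta(x)$, with $\vartheta(0)=0$, as the argument of $\sqrt p\,M-iM'$. The differential equation gives
\[
\vartheta'=\sqrt p+x\sin\vartheta\cos\vartheta.
\]
Thus $\vartheta$ crosses multiples of $\pi/2$ only upwards. It reaches $\pi/2$ at $\alpha$, and $\pi$ at the first positive zero $x_1$ of $M'$. On $(0,\alpha)$ we have $\vartheta'\ge\sqrt p$, and on $(\alpha,x_1)$ we have $\vartheta'\le\sqrt p$. Hence $x_1-\alpha\ge\pi/(2\sqrt p)\ge\alpha$, which proves the claim.

On $[z_0,\infty)$ both $\Pi$ and $\ell$ are positive and nondecreasing. This gives the first half of \eqref{kap}. If $z\le z_{m-1}$, then $\ell(z)\le0$, and $\Pi(z)>0$ because $m$ is even. So $\kappa(z)\le0$. If $z_{m-1}<z\le z_0$, then $0<\ell(z)\le\ell(z_0)$, and the claim gives $|z-z_j|\le z_0-z_j$ for every $j\ge1$. So $|\kappa(z)|\le\kappa(z_0)$.
\end{proof}

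\begin{proof}[Proof of Corollary \ref{C1}]
Every function in $\HH_p$ vanishes at $\alpha_p$ and $\beta_p$. Also, $M_p\in\HH_p$ exactly when $p\in\PP$. Together with Lemmas \ref{L5} and \ref{L6}, this gives
\[
\gamma(|s|^p)=\beta_p^p\quad(p>0),\qquad\gamma(-|s|^p)=-\alpha_p^p\quad(p\in\PP).
\]
Theorem \ref{T1} now yields \eqref{up}, \eqref{low} and their sharpness. To pass from moments to norms, use $(a+b)^{1/p}\le(1+\eps)a^{1/p}+C_{p,\eps}b^{1/p}$.

If $p\notin\PP$, then $2m-2<p<2m$ with $m$ odd. Let $y$ have $b\ge m$ entries $+1$ and $b$ entries $-1$, and let $\omega$ be the weight of total mass $b^{1-m}$ on $\pm y$. Then \eqref{w1} holds uniformly in $b$, and $G_\omega=b^{1-m}(1-t^2)^b$. Since $m$ is odd, Taylor's formula in the variable $t^2$ gives $\Delta G_\omega\le0$ on $[0,1]$. As $S(y)=0$, Lemma \ref{L3} with $q=p$ produces systems in $\M$ with
\[
\E|S|^p\le C,\qquad\E\sigma^p\ge B^{-1}b^{1-m}(2b)^{p/2}\to\infty.\qedhere
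\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Put $q=dp$, so that $F\in\mathcal F_q$. By \eqref{R3} and the uniform continuity of $|x|^p$ on bounded sets,
\[
\big||S_d|^p-F(S,\sigma)\big|\le\eps N^q+C_{d,p,\eps}.
\]
In view of \eqref{EN}, Theorem \ref{T1} applied to $\pm F$ gives the two-sided estimate and its sharpness. It also shows that \eqref{conv} holds if and only if $\gamma(-F)<0$, that is, if and only if
\begin{equation}\label{crit}
\inf_x\big(|h_d(x)|^p+H(x)\big)>0\qquad\text{for some }H\in\HH_q.
\end{equation}

A function $H$ as in \eqref{crit} is positive at the zeros of $h_d$. Conversely, let $H\in\HH_q$ be positive at these zeros. There is $\delta>0$ such that $H\ge\delta$ on a neighborhood of the zeros, while $|h_d(x)|^p\ge\delta(1+|x|)^q$ outside that neighborhood. Every member of $\HH_q$ is bounded below by $-C(1+|x|)^q$ for some $C$. Hence a small positive multiple of $H$ satisfies \eqref{crit}.
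\end{proof}

\begin{proof}[Proof of Corollary \ref{C3}]
(i) Let $q=dp<2d$. If $q$ is even, then $\int H_q\,d\nu_d=\E h_q(Z)=0$. Otherwise, by \eqref{Hq} and \eqref{gauss},
\[
\int H_q\,d\nu_d=\int_0^\infty\big(g_{\nu_d}(\tau)-1\big)\,\frac{d\tau}{\tau^{q+1}}<0.
\]
In both cases no member of $\HH_q$ is positive at all zeros of $h_d$.

(ii) Let $P_l=l!\,h_l=x^l-\binom l2x^{l-2}+\cdots$. The criterion asks whether $P_{2d}$ has one strict sign on the zeros of $P_d$. It does for $d=1,2$, since $P_2(0)=-1$ and $P_4(\pm1)=-2$.

Let $d\ge3$. The polynomials $P_{2d}-P_d^2$ and $x^2P_{2d}-(x^2-d^2)P_d^2$ have degree less than $2d$, so the quadrature $\nu_d$ is exact for them. The polynomial $P_{2d}$ is orthogonal to $1$ and $x^2$ in the Gaussian measure. Also $\E P_d(Z)^2=d!$ and $\E Z^2P_d(Z)^2=(2d+1)\,d!$. Therefore
\[
\int P_{2d}\,d\nu_d=-d!<0,\qquad\int x^2P_{2d}\,d\nu_d=(d^2-2d-1)\,d!>0.
\]
So $P_{2d}$ takes both signs on the zeros of $P_d$.

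(iii) The function $f=e^{-x^2/4}M_q$ solves $f''+qf=(x^2/4-1/2)f$, with $f(0)=1$ and $f'(0)=0$. Variation of constants and Gronwall's inequality give
\[
f(x)=\cos(\sqrt q\,x)+O(q^{-1/2}),\qquad q\to\infty,
\]
uniformly on bounded sets. Let $x_1,\ldots,x_d$ be the zeros of $h_d$. By Dirichlet's approximation theorem there are arbitrarily large $\lambda$ with $\cos\lambda x_i>3/4$ for all $i$. Hence there is $\delta=\delta(d)>0$ such that, for such large $\lambda$, all the numbers $M_q(x_i)$ are positive whenever $|\sqrt q-\lambda|\le\delta$. These $q$ fill an interval of length $4\lambda\delta$. On it the criterion of Corollary \ref{C2} reduces to $M_q\in\HH_q$, that is, to $q\in\PP$.
\end{proof}

\section{Maximal sums and other examples}\label{S4}

The system below is a periodic form of the Hilbert matrix example behind Menshov's divergence theorem (see \cite{KaSa}). The point is that it is multiplicative, and not merely orthogonal.

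\begin{proof}[Proof of Theorem \ref{T2}]
Let $j$ be uniform on $\{1,\ldots,2n\}$, let $\theta=\pi(j+1/2)/n$, and put
\[
\phi_k=\frac1{n\sin(\theta-\pi k/n)},\qquad k=1,\ldots,n.
\]
The identity $\sum_{k=1}^n\sin^{-2}(\theta-\pi k/n)=n^2\sin^{-2}n\theta$ gives $\sigma=1$. In particular $|\phi_k|\le1$.

The shift $\theta\mapsto\theta+\pi$ changes the sign of every $\phi_k$. So $\E\phi_A=0$ when $\#A$ is odd. Let $\#A$ be even and positive. As a function of complex $\theta$, the product $\phi_A$ is $\pi$-periodic, has simple poles, and tends to zero as $\operatorname{Im}\theta\to\pm\infty$. If $c_k$ are its residues, then
\[
\phi_A-\sum_{k\in A}c_k\cot(\theta-\pi k/n)
\]
is entire and bounded, hence constant. Its limits at $\pm i\infty$ are $\pm i\sum c_k$, so the constant is zero. Each cotangent has mean zero, because the distribution of $\theta-\pi k/n$ is symmetric modulo $2\pi$. Thus the system is multiplicative.

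To estimate the maximum we may assume $1\le j\le n$. Then $\phi_k>0$ for $k\le j$ and $\phi_k<0$ for $k>j$, and $|\phi_k|\ge(\pi|j-k+1/2|)^{-1}$. One of these two blocks has at least $n/2$ terms. The modulus of its sum is at least
\[
\frac1\pi\sum_{i=1}^{\lceil n/2\rceil}\frac1{i-1/2}\ge\frac{\log n}\pi.
\]
A block sum is a difference of two partial sums, and the theorem follows.
\end{proof}

We now give the two examples announced in Remark \ref{R2}.

\begin{remark}
Suppose that $p>0$ is not an even integer. Fix $y\in\R^n$ with nonzero entries, and start with the uniform measure on $\{y,-y\}$. Its mixed moments of odd order vanish. For each nonempty $A$ of even size, choose $t_A>0$ and add a measure of mass $|y_A|\,t_A^{-\#A}$. Distribute it uniformly over the vectors $z$ that vanish outside $A$, have entries $\pm t_A$ on $A$, and satisfy $z_Ay_A<0$. This cancels the mixed moment indexed by $A$ and changes no other moment indexed by a nonempty set. Such cancellation of moments one at a time is also the idea of the extension lemma in \cite{Kar1}.

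The added measure contributes $O(t_A^{p-\#A})$ to the integral of $N^p$. Since $p\ne\#A$, we can make this arbitrarily small. After normalizing the measure and rescaling the variables, we obtain a system in $\M$ for which $\|S\|_p/\|\sigma\|_p$ is arbitrarily close to $|S(y)|/\sigma(y)$. The latter ratio can be $0$ or $\sqrt n$. In particular, Theorem \ref{TC} does not extend to any other exponent without an additive term, even for multiplicative systems.
\end{remark}

\begin{remark}
Let $\phi_i=r_i$ for $i\le n$. For each $e\in\{-1,1\}^n$ add the variable $\phi_e=r_{n+1}\mathbf 1_{\{(r_1,\ldots,r_n)=e\}}$. These are martingale differences bounded by one. The second order chaos sum $\sum_{i,e}e_i\phi_i\phi_e$ has modulus $n$ everywhere, while its square function equals $\sqrt n$.
\end{remark}

Our arguments leave the following questions open.

\begin{prob}
Do \eqref{up} and \eqref{low} hold with $\eps=0$ and an additive constant depending only on $p$?
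\end{prob}

\begin{prob}
For which Young functions $\Phi$ is there a constant $C$ such that $\E\Phi(|S|)\le C(\E\Phi(\sigma)+1)$ on $\M$?
\end{prob}

\end{document}
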